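\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs for Parallel Machine Scheduling\\ with a Unit-Time Loading--Unloading Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We consider makespan minimisation on \(m\) identical machines when one server loads every job and unloads it immediately after processing. Server operations take unit time, processing times are positive integers, and schedules are integral. Hasani and Werner proved that List Scheduling (LS) has ratio at most \(5/2\) on three machines, using a structural analysis of partial schedules and three density lemmas. We derive their theorem from one observation about the final schedule, without induction or a classification of partial schedules. A closer count based on the same observation lowers the bound to \(19/8\). We also obtain their other three theorems, with the same constants, from a single invariant. These are strong NP-completeness when \(m\) is part of the input, and the bounds for LS and the Longest Processing Time (LPT) rule on \(m\) machines.

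\section{Introduction}
\label{sec:introduction}

When one robot serves several machines, a job may have to wait although a machine is free. If the robot must also remove each job as soon as it is processed, the cause of the wait may lie in the future: the job could be loaded now, but its unloading would collide with an operation that is already planned. A worst-case analysis of a greedy rule has to control both kinds of delay.

This paper concerns the basic model of this situation, \(P,S1\mid s_j=t_j=1\mid C_{\max}\). It has \(n\) jobs, \(m\) identical machines, and one server that needs one time unit for each loading and each unloading. Throughout, processing times are positive integers and jobs start at integer times.

The complexity of models in which the server only loads was studied by Kravchenko and Werner \cite{KW1997}, Hall et al.\ \cite{HPS2000} and Brucker et al.\ \cite{BDKKW2002}. With unloading, the two server operations of a job form a coupled task with an exact delay; see Khatami et al.\ \cite{KSC2020} for a survey. For our model with two machines, Jiang et al.\ \cite{JZHDJ2015} obtained the tight ratios \(12/7\) for LS and \(4/3\) for LPT. Hasani and Werner \cite{HW2026b} treated two machines with longer server operations.

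The closest earlier work is another paper of Hasani and Werner \cite{HW2026a}. Its most involved result is that, on three machines,
\begin{equation}
\label{eq:main}
        C_{\max}^{\rm LS}\le \frac52\,C^*,
\end{equation}
where \(C^*\) is the optimal makespan. Their proof, the only one we know of, follows the algorithm insertion by insertion. It shows that only the last job on each machine can block a new job, and determines the possible relative positions of two such jobs. It then proves two local density estimates and combines them by induction \cite[Lemmas 4.2 and 5.1--5.4]{HW2026a}.

Our main contribution is a proof of \eqref{eq:main} in which Lemma~\ref{lem:idle} replaces these five lemmas. We fix a slot \(t\) of the \emph{final} schedule and consider the \emph{first job of the list that is loaded after \(t\)}. When this job is inserted, no loading is planned after \(t\). Hence everything that can delay it beyond \(t\) is visible in slot \(t\), and there are no relative positions to classify. Two ideas are taken from \cite{HW2026a}: aiming at two busy resources per slot, and paying for a deficient slot with its successor, using the fact that one unloading cannot block two consecutive loading times. Our argument applies to every \(m\ge2\), and one further paragraph of counting gives
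\[
        C_{\max}^{\rm LS}\le\left(\frac m2+\frac78\right)C^*.
\]
This improves \(5/2\) to \(19/8\) for three machines.

We also reprove the other three theorems of \cite{HW2026a}. These are strong NP-completeness for variable \(m\) and the bounds
\[
        C_{\max}^{\rm LS}\le\left(4-\frac3m-\frac{2(m-1)}{mn}\right)C^*,
        \qquad
        C_{\max}^{\rm LPT}\le\left(3-\frac2m+\frac{(m-1)(m-2)}{mn}\right)C^*,
\]
which we obtain for all \(m\ge2\) and \(n\ge1\). All three follow from one waiting-time estimate. The estimate is essentially \cite[Lemma 6.2]{HW2026a}, but we prove it by an invariant instead of a charging argument. The hardness proof then needs no residue classes, and the LPT bound needs neither cases nor convexity.

Section~\ref{sec:definition} fixes the notation, and Section~\ref{sec:blocking} proves the waiting-time estimate. Section~\ref{sec:complexity} applies it to the complexity question. Section~\ref{sec:three} contains the proof of \eqref{eq:main} and its improvement; it depends only on Section~\ref{sec:definition}. Sections~\ref{sec:general} and~\ref{sec:lpt} give the general bounds for LS and LPT.

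\section{Problem Definition and Lower Bounds}
\label{sec:definition}

We use the notation of \cite{HW2026a}. Let \(m\ge2\) and \(n\ge1\). Job \(J_j\) has an integer processing time \(p_j\ge1\), execution length \(e_j=p_j+2\) and offset \(d_j=e_j-1\ge2\). For an integer \(t\ge0\), \emph{slot} \(t\) is the interval \([t,t+1)\). A job loaded in slot \(S_j\) is unloaded in slot \(S_j+d_j\), completes at time \(C_j=S_j+e_j\), and occupies its machine throughout \([S_j,C_j)\). A schedule is feasible if jobs on the same machine do not overlap and the \(2n\) loading and unloading slots are distinct. A job is \emph{critical} if its completion time equals the makespan \(C_{\max}=\max_jC_j\).

Put \(E=\sum_je_j\) and \(e_{\max}=\max_je_j\). The work of the machines, the work of the server and the longest job give, respectively,
\begin{equation}
\label{eq:lower}
        E\le mC^*,\qquad 2n\le C^*,\qquad e_{\max}\le C^*.
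\end{equation}

In a partial schedule, let \(B\) be the set of reserved server slots, and let \(c_i\) be the completion time of machine \(i\), with \(c_i=0\) for an empty machine. To \emph{append} \(J_j\) to machine \(i\) is to load it there at the smallest integer \(t\ge c_i\) such that
\[
        t\notin B\qquad\text{and}\qquad t+d_j\notin B.
\]
The integers in \([c_i,S_j)\) are said to be \emph{rejected}. Algorithm LS appends \(J_1,\ldots,J_n\) in this order, each to a machine with the smallest current completion time. Ties are broken arbitrarily. Algorithm LPT is LS applied to a list with \(e_1\ge\cdots\ge e_n\).

\section{A Server Blocking Invariant}
\label{sec:blocking}

The next lemma says that a job delays each of the other machines by at most four slots in total.

\begin{lemma}
\label{lem:waiting}
Let a partial schedule be built by appending jobs to arbitrarily chosen machines. Let \(L_i\) be the total execution length on machine \(i\), and let \(q_i\) be the number of jobs on the other machines. Then \(c_i\le L_i+4q_i\).
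\end{lemma}

\begin{proof}
Put \(b_i=|B\cap[c_i,\infty)|\). We show that every step preserves
\[
        c_i+2b_i\le L_i+4q_i ,
\]
where both sides are initially zero. A job appended to another machine adds at most \(4\) to the left side and exactly \(4\) to the right side.

Suppose that \(J_j\) is appended to machine \(i\) after \(w\) rejections, so that \(c_i\) grows by \(w+e_j\). For each rejected \(t\), one of \(t\) and \(t+d_j\) is a previously reserved slot in \([c_i,C_j)\), where \(c_i\) has its old value. Hence there are at least \(w/2\) such slots. They cease to count towards \(b_i\), and the two slots of \(J_j\) do not count either. Thus the left side grows by at most \(e_j\), while the right side grows by exactly \(e_j\).
\end{proof}

\section{Complexity for a Variable Number of Machines}
\label{sec:complexity}

As in \cite{HW2026a}, which adapts a construction from \cite{KW1997}, we scale an instance of \textsc{3-Partition}. Lemma~\ref{lem:waiting} makes an explicit timetable for the server unnecessary.

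\begin{theorem}[{\cite[Theorem 3.1]{HW2026a}}]
\label{thm:hardness}
If \(m\) is part of the input, it is strongly NP-complete to decide whether an instance of \(P,S1\mid s_j=t_j=1\mid C_{\max}\) has a schedule with makespan at most a given \(T\).
\end{theorem}

\begin{proof}
A schedule can be checked in polynomial time. In \textsc{3-Partition}, we are given positive integers \(Q,a_1,\ldots,a_{3m}\) with \(\sum_ja_j=mQ\) and \(Q/4<a_j<Q/2\), and we ask for a partition of the items into \(m\) groups of sum \(Q\). This problem is strongly NP-complete \cite{GJ1979}. Take \(n=3m\) jobs on \(m\) machines, with
\[
        e_j=4na_j,\qquad T=4n(Q+1)-1 .
\]
These numbers are polynomial in \(m\) and \(Q\).

Given a partition, append the jobs of the \(i\)-th group to machine \(i\). Since \(q_i<n\), Lemma~\ref{lem:waiting} gives \(c_i\le4nQ+4q_i\le T\). Conversely, in a schedule with makespan at most \(T\), the items on each machine have sum less than \(Q+1\). Their total is \(mQ\), so each of these sums equals \(Q\).
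\end{proof}

\section{Approximation Bounds for Algorithm LS on Three Machines}
\label{sec:three}

Our target is the case \(m=3\), but the arguments hold for every \(m\ge2\). The words \emph{idle}, \emph{busy} and \emph{occupied} refer to the final LS schedule.

\subsection{Slots with an idle server}

\begin{lemma}
\label{lem:idle}
Suppose that in slot \(t\) the server is idle and at most one machine is occupied, and that some job is loaded after \(t\). Then some job occupies a machine in both slots \(t\) and \(t+1\), and a second job is loaded in slot \(t+1\).
\end{lemma}

\begin{proof}
Let \(J_k\) be the first job of the list with \(S_k>t\). Each of \(J_1,\ldots,J_{k-1}\) is loaded before \(t\), so it either completes by time \(t\) or occupies a machine in slot \(t\). At most one job is of the second kind. Therefore, when \(J_k\) is appended, some machine has completion time at most \(t\), and at most one slot \(u\ge t\) is reserved, namely the unloading slot of that job.

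Thus LS rejected \(t\) for \(J_k\), although the server is idle in slot \(t\). So \(u\) exists and
\[
        u=t+d_k\ge t+2 .
\]
The job unloaded in slot \(u\) occupies its machine in slots \(t\) and \(t+1\). Neither \(t+1\) nor \(t+1+d_k\) equals \(u\), and hence \(S_k=t+1\).
\end{proof}

Table~\ref{tab:example} shows an example with \(t=1\) and \(u=3\).

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
slot & 0 & 1 & 2 & 3 & 4\\
\midrule
\(J_1\) (\(e_1=4\)) & load & process & process & unload & \\
\(J_2\) (\(e_2=3\)) & & & load & process & unload\\
\bottomrule
\end{tabular}
\caption{The unloading of \(J_1\) rules out loading time \(1\) for \(J_2\), but not loading time \(2\).}
\label{tab:example}
\end{table}

\subsection{The \(5/2\) guarantee}

\begin{theorem}[{\cite[Theorem 5.5]{HW2026a}}]
\label{thm:five-halves}
For \(P3,S1\mid s_j=t_j=1\mid C_{\max}\) and every list,
\[
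        C_{\max}^{\rm LS}\le\frac52\,C^* .
\]
\end{theorem}

\begin{proof}
Let \(J_\ell\) be critical. Call a slot \(t<S_\ell\) \emph{thin} if at most one machine is occupied in it, and let \(N\) be the number of thin slots. In a thin slot exactly one machine is occupied: this is clear if the server is busy, and follows from Lemma~\ref{lem:idle} otherwise. Counting the machine occupation before \(S_\ell\) and that of \(J_\ell\) gives \(E\ge2S_\ell-N+e_\ell\), that is,
\begin{equation}
\label{eq:thin}
        2C_{\max}^{\rm LS}\le E+e_\ell+N .
\end{equation}
By Lemma~\ref{lem:idle}, each thin slot either contains a server operation or immediately precedes a non-thin slot that contains one. No operation is obtained twice in this way, so \(N\le2n\). For \(m=3\), inequalities \eqref{eq:lower} and \eqref{eq:thin} give \(2C_{\max}^{\rm LS}\le3C^*+C^*+C^*\).
\end{proof}

\subsection{A sharper count}

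The derivation of \eqref{eq:thin} holds for every \(m\ge2\). To improve the guarantee, it is enough to count the thin slots more carefully.

\begin{theorem}
\label{thm:sharper}
For \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) with \(m\ge2\) and every list,
\[
        C_{\max}^{\rm LS}\le\left(\frac m2+\frac78\right)C^* .
\]
In particular, the ratio of LS is at most \(19/8\) on three machines.
\end{theorem}

\begin{proof}
Call the connected components of \(\bigcup_j(S_j,C_j)\) \emph{blocks}. Every thin slot is occupied by a job and so belongs to a block. Consider a block that has \(r\) jobs and at least one thin slot. A thin loading slot must be the first slot of the block, and a thin unloading slot must be its last. By Lemma~\ref{lem:idle}, every other thin slot of the block immediately precedes one of its \(r-1\) loadings after the first. So the block has at most \(r+1\) thin slots.

Moreover, \(r\ge2\). Otherwise the only job of the block starts before \(S_\ell\) and overlaps no other job, so it completes by time \(S_\ell\). Lemma~\ref{lem:idle}, applied to its first processing slot, then yields a job that overlaps it, a contradiction.

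Hence \(r+1\le3r/2\). Summing over the blocks gives \(N\le3n/2\le\frac34C^*\), and \eqref{eq:thin} yields \(2C_{\max}^{\rm LS}\le(m+1+\frac34)C^*\).
\end{proof}

\begin{remark}
For even \(n\) and the execution lengths \(4,3,4,3,\ldots\), LS repeats the timing of Table~\ref{tab:example} every five slots, and \(N=3n/2-1\). Thus the coefficient \(3/2\) in the count is best possible. This does not show that the ratio \(19/8\) is tight.
\end{remark}

\section{Performance of List Scheduling on \(m\) Machines}
\label{sec:general}

We combine Lemma~\ref{lem:waiting} with Graham's averaging argument \cite{Graham1966}, as is done in \cite[Lemma 6.3]{HW2026a}.

\begin{theorem}[{cf.\ \cite[Theorem 6.4]{HW2026a}}]
\label{thm:general}
For \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) with \(m\ge2\) and every list of \(n\ge1\) jobs,
\[
        C_{\max}^{\rm LS}\le\left(4-\frac3m-\frac{2(m-1)}{mn}\right)C^* .
\]
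\end{theorem}

\begin{proof}
Let \(J_\ell\) be critical, and take \(L_i\) and \(q_i\) just before it is appended. Then
\[
        \sum_iL_i\le E-e_\ell,\qquad \sum_iq_i=(m-1)(\ell-1).
\]
By Lemma~\ref{lem:waiting}, appending \(J_\ell\) to machine \(i\) would complete it by time \(L_i+e_\ell+4q_i\). LS completes it no later, because a loading time that is admissible on machine \(i\) is also admissible on a machine with the smallest completion time. Averaging over \(i\) gives
\[
        C_{\max}^{\rm LS}\le\frac Em+\left(1-\frac1m\right)\bigl(e_\ell+4(\ell-1)\bigr).
\]
By \eqref{eq:lower},
\begin{equation}
\label{eq:average}
        \frac{C_{\max}^{\rm LS}}{C^*}
        \le1+\left(1-\frac1m\right)\left[\frac{e_\ell}{C^*}+\frac{2(\ell-1)}n\right].
\end{equation}
The expression in square brackets is at most \(3-2/n\), which gives the claim.
\end{proof}

\section{Performance of the LPT Rule}
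\label{sec:lpt}

The following bound is stated in \cite{HW2026a} for \(n\ge m\ge3\).

\begin{theorem}[{cf.\ \cite[Theorem 7.1]{HW2026a}}]
\label{thm:lpt}
For \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) with \(m\ge2\) and \(n\ge1\),
\[
        C_{\max}^{\rm LPT}\le\left(3-\frac2m+\frac{(m-1)(m-2)}{mn}\right)C^* .
\]
\end{theorem}

\begin{proof}
Let \(J_\ell\) be critical. Since the list is sorted, \(\ell e_\ell\le E\), and so
\[
        ne_\ell\le E+(n-\ell)e_{\max}\le(m+n-\ell)C^* .
\]
Hence the expression in square brackets in \eqref{eq:average} is at most
\[
        \frac{m+n+\ell-2}{n}\le2+\frac{m-2}{n}.
\]
Substituting this into \eqref{eq:average} gives the claim.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With unit server operations and positive integer processing times, the \(5/2\) bound of Hasani and Werner follows from one property of the final LS schedule. Before the last loading, a slot with an idle server and at most one occupied machine is always followed by a loading that overlaps another job. The same property gives the bound \(m/2+7/8\) for all \(m\ge2\). This equals \(19/8\) for three machines, and it is below the limit \(4-3/m\) of the general bound also for four and five machines. The complexity result and the general bounds for LS and LPT follow from one invariant.

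We have not determined the exact worst-case ratio of LS or LPT for any \(m\ge3\). A natural next step is to extend Lemma~\ref{lem:idle} to slots with two or more occupied machines, which might improve the bounds for larger \(m\).

\end{document}
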